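\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\par\noindent Proof\quad}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp rates for controlled McKean-Vlasov equations\\ with vanishing anticipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider controlled McKean-Vlasov equations whose coefficients at time $t$
depend on the law of the state at time $t+\delta$. The initial state is
deterministic, and the data are Lipschitz in the state and, for the
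$2$-Wasserstein distance, in the law. We determine how fast the states
(uniformly over controls) and the optimal value approach their classical
counterparts as $\delta\to0$. The worst-case order is $\delta^{1/2}$. It becomes
$\delta^{3/4}$ if the diffusion coefficient is uncontrolled and
$\frac12$-H\"older in time. It becomes $\delta\sqrt{\log(1/\delta)}$ if the
control and the randomness of the coefficients enter the dynamics only through a
bounded drift added to the Brownian motion. No ellipticity is assumed.

Each order is attained, for all small $\delta$, by data that do not depend on
$\delta$. For $\delta^{3/4}$, the example for the states has non-random
coefficients, while the example for the value has a random one.
\end{abstract}

\section{Introduction}

Pontryagin's principle for controlled McKean-Vlasov dynamics, as developed by
Carmona and Delarue \cite{CD}, was carried over by Agram \cite{A} to equations
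with anticipating law,
\begin{equation}\label{sde}
\left\{
\begin{array}{ll}
dX(t)&=b(t,X(t),P_{X(t+\delta)},u(t))dt+\sigma(t,X(t),P_{X(t+\delta)},u(t))dB(t),\quad t\in[0,T],\\
X(0)&=x_0,\qquad X(t)=X(T),\quad t\ge T.
\end{array}
\right.
\end{equation}
Writing $X^{\delta,u}$ for the solution, the cost and the value are
\[
J^\delta(u)=\E\Big[g(X^{\delta,u}(T),P_{X^{\delta,u}(T)})
+\int_0^Tl(t,X^{\delta,u}(t),P_{X^{\delta,u}(t+\delta)},u(t))dt\Big],
\qquad V(\delta)=\inf_uJ^\delta(u).
\]
The theory in \cite{A} is perturbative: the state equation and its delayed
adjoint equation are solved for small $\delta$. No rate is stated there, but the
weighted estimate used in its fixed point argument also shows that
\[
\mathcal E(\delta):=\sup_u\E\Big[\sup_{t\le T}|X^{\delta,u}(t)-X^{0,u}(t)|^2\Big]^{1/2}
\qquad\text{and}\qquad|V(\delta)-V(0)|
\]
are $O(\delta^{1/2})$. This bound looks wasteful. Only the law is anticipated,
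and laws usually move more slowly than paths: the law of Brownian motion is
locally Lipschitz in time on $(0,\infty)$. One may therefore hope that the
anticipating problem is always an $O(\delta)$ perturbation of the classical one.

We show that it is not, and we find how far the bound can be improved. For
Lipschitz data, the exact worst-case order of both quantities is as follows.
\begin{center}
\begin{tabular}{l|l|l}
Additional structure&Order&Lower bound\\ \hline
none&$\delta^{1/2}$&Theorem \ref{low1}\\
$\sigma$ uncontrolled and $\frac12$-H\"older in $t$&$\delta^{3/4}$&Theorem \ref{low2}\\
$b=b_0+\sigma\theta$ with $\theta$ bounded, and&$\delta\sqrt{\log(1/\delta)}$&Proposition \ref{low3}\\
\quad$b_0,\sigma$ uncontrolled and non-random&&
\end{tabular}
\end{center}
The value can move by $\delta^{1/2}$ already for the scalar dynamics
$dX=u\,dB$, $u\in[1,2]$, because a controlled volatility can send a fine and fast
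travelling wave through the law. The differentiability assumptions of the maximum
principle in \cite{A} give no better rate. The exponent $3/4$ comes from a drift
which stores information on the noise in a direction where there is no diffusion.
The last row contains every uncontrolled equation with non-random Lipschitz
coefficients, however degenerate and however rough in time.

As in \cite{A}, coefficients may be random. Among the lower bounds, only the one
for the value in the second row uses this. For non-random data in that row we
determine the order of $\mathcal E(\delta)$, but not that of $V(\delta)-V(0)$.

Equations with anticipation have also been studied by Kolokoltsov and Troeva
\cite[Section 5]{KT}, and delayed mean-field backward equations with small delay
by Agram \cite{A2}. These works address solvability, and we know of no earlier
sharp rate in $\delta$. The closest quantitative result is that of Alfonsi,
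Jourdain and Kohatsu-Higa \cite{AJK}. They bound the Wasserstein distance between
the marginals of a diffusion and of its $N$-step Euler scheme by a multiple of
$\sqrt{\log N}/N$, for uniformly elliptic coefficients that are $C^2$ in space
and Lipschitz in time. For the third row we read the Fokker-Planck equation as a
transport equation, as in \cite{AJK,AGS}, and use entropy dissipation (see for
example \cite{FJ}). That density estimates for degenerate equations need only
first derivatives of $\sigma$ is known from Le Bris and Lions \cite{LL} and from
Fang, Luo and Thalmaier \cite{FLT}. For the second row we freeze the coefficients
over a last short interval, as Fournier and Printems do in \cite{FP}, but at all
dyadic scales at once. The scales are joined by the maximal agreement coupling of
V\"ollering \cite{V}, in the spirit of the dyadic transport bounds of \cite{DSS}.

Section 2 fixes the setting. Section 3 contains the upper bounds and Section 4
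the examples that match them. The entropy estimate is proved in the Appendix.

\section{Framework}

Let $B=(B_1,\dots,B_d)$ be a Brownian motion on $(\Omega,\mathcal F,P)$, with
completed natural filtration $\mathbb F=(\mathcal F_t)$. We write $P_\xi$ for the
law of $\xi$ and $\|\xi\|_p$ for its $L^p$ norm. The space $\mathcal P_2(\R^d)$
of laws with finite second moment carries the $2$-Wasserstein distance $W_2$, and
$P_0$ is the Dirac mass at zero. The space $S^2$ consists of the continuous
adapted processes with $\|X\|_{S^2}:=\|\sup_{t\le T}|X(t)|\|_2<\infty$. Controls
are progressively measurable processes with values in a compact convex subset $U$
of a Euclidean space.

\medskip\noindent\textbf{Assumptions (H.1)}

The functions $b,\sigma,l$ of $(t,\omega,x,\mu,u)$ are progressively measurable,
and the function $g$ of $(\omega,x,\mu)$ is $\mathcal F_T$-measurable. There is
$C>0$ such that each $\varphi\in\{b,\sigma,l,g\}$ satisfies, uniformly in its other
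variables,
\[
|\varphi(x,\mu)-\varphi(x',\mu')|\le C(|x-x'|+W_2(\mu,\mu')),\qquad|\varphi(0,P_0)|\le C.
\]

By \cite[Proposition 3.2]{A}, there is $\delta_0>0$, depending only on $C$, such
that (\ref{sde}) has a unique solution in $S^2$ for every control and every
$\delta\in(0,\delta_0]$. We decrease $\delta_0$ so that
\[
\delta_0\le\min\{1/2,\ T/2,\ 1/(5L)\},\qquad L:=1+6C^2.
\]
For $\delta=0$ the equation is classical, and
\begin{equation}\label{mom}
\|X^{0,u}(t)\|_8\le K,\qquad\|X^{0,u}(t)-X^{0,u}(r)\|_8\le K|t-r|^{1/2}.
\end{equation}
Here and below, $K$ is a constant which may change from line to line. It depends
only on $T,d,x_0$ and the constants in the assumptions, never on $u$ or $\delta$.

We shall use the following result.

\begin{lemma}[{V\"ollering \cite[Theorem 1.2]{V}}]\label{agree}
Two random sequences $(\xi_j)_{j\ge0}$ and $(\xi'_j)_{j\ge0}$ in a Polish space
can be coupled so that, for every $j$, the probability that
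$(\xi_0,\dots,\xi_j)=(\xi_0',\dots,\xi_j')$ is the total mass of
$Q_j\wedge Q_j'$, where $Q_j,Q_j'$ are the laws of these two vectors.
\end{lemma}

On the event of agreement, the common law of the two vectors is dominated by
$Q_j\wedge Q_j'$ and has the same mass, so it equals $Q_j\wedge Q_j'$. On the
complementary event their laws are therefore $(Q_j-Q_j')^+$ and $(Q_j'-Q_j)^+$.

\section{Convergence of the anticipated McKean-Vlasov equations}

\subsection{Reduction to the flow of marginals}

Fix a control $u$ and put $w(t):=W_2(P_{X^{0,u}(t)},P_{X^{0,u}(t+\delta)})$.

\begin{lemma}\label{stab}
Under (H.1), for $\delta\in(0,\delta_0]$,
\[
\|X^{\delta,u}-X^{0,u}\|_{S^2}^2+|J^\delta(u)-J^0(u)|^2\le K\int_0^Tw(t)^2dt.
\]
\end{lemma}

\begin{proof}
We use the exponential weight of \cite{A}. Let
$y(t)=\E|X^{\delta,u}(t)-X^{0,u}(t)|^2$. Since
\[
W_2(P_{X^{\delta,u}(t+\delta)},P_{X^{0,u}(t)})\le y(t+\delta)^{1/2}+w(t),
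\]
the difference between the values of $b$, of $\sigma$, or of $l$ along the two
solutions has second moment at most $3C^2(y(t)+y(t+\delta)+w(t)^2)$. By It\^o's
formula, $y'(t)\le L(y(t)+y(t+\delta)+w(t)^2)$ for almost every $t$. Put
$I=\int_0^Te^{-5Lt}y(t)dt$. As $5L\delta\le1$ and $y$ is constant after $T$,
\[
e^{-5LT}y(T)+5LI\le LI+Le\big(I+\delta e^{-5LT}y(T)\big)+L\int_0^Tw^2dt.
\]
Now $1+e<5$ and $Le\delta\le e/5<1$, so
$y(T)+\int_0^Ty\,dt\le K\int_0^Tw^2dt$. The lemma follows from the bound on the
differences of the coefficients, Doob's inequality and the Lipschitz property of
$g$.
\end{proof}

\subsection{Uncontrolled diffusion coefficient}

\noindent\textbf{Assumptions (H.2)}

The coefficient $\sigma$ does not depend on $u$ and, uniformly in $\omega$,
\[
|\sigma(t,x,\mu)-\sigma(r,x,\mu)|\le C(1+|x|+W_2(\mu,P_0))|t-r|^{1/2}.
\]

The next proposition, with $s=\sqrt\delta$, shows that the marginals are then
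$\frac34$-H\"older away from time zero.

\begin{proposition}\label{hold}
Let $dX=\beta\,dt+\gamma\,dB$, $X(0)=x_0$, where $\beta,\gamma$ are progressively
measurable and
\[
\|\beta(t)\|_8+\|\gamma(t)\|_8\le M,\qquad\|\gamma(t)-\gamma(r)\|_8\le M|t-r|^{1/2},\qquad r,t\in[0,T].
\]
Then, for $0<\delta\le s\le t\le T-\delta$,
\[
W_2(P_{X(t)},P_{X(t+\delta)})\le K\Big(\frac{\delta}{\sqrt s}+\sqrt{\delta s}\Big).
\]
\end{proposition}

\begin{proof}
Let $s_j=2^{-j}s$ and $t_j=t-s_j$ for $0\le j\le n$, where $n$ is determined by
$\delta\le s_n<2\delta$. Put
\[
Z=\frac{B(t)-B(t_0)}{\sqrt s},\qquad Z'=\frac{B(t+\delta)-B(t_0)}{\sqrt{s+\delta}},
\qquad\eta=\sqrt{s+\delta}-\sqrt s\le\frac\delta{\sqrt s}.
\]
Let $Q_j$ and $Q_j'$ be the laws of $\xi_j=(Z,B(\cdot\wedge t_j))$ and
$\xi_j'=(Z',B(\cdot\wedge t_j))$. Both $Z$ and $Z'$ are standard Gaussian and
independent of $\mathcal F_{t_0}$, so $Q_0=Q_0'$. We shall couple two Brownian
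paths so that $Z$ for the first equals $Z'$ for the second, and so that the paths
coincide for as long as possible.

\smallskip\emph{Step 1: relative entropy.} Let $A=B(t_j)-B(t_0)$. Given
$\mathcal F_{t_j}$, the vectors $Z$ and $Z'$ are Gaussian, with means
$A/\sqrt s$ and $A/\sqrt{s+\delta}$ and covariances $vI_d$ and $v'I_d$, where
$v=s_j/s$ and $v'=(s_j+\delta)/(s+\delta)$. The number $y=\log(v'/v)$ lies in
$[0,\delta/s_j]$, and the squared distance between the means has expectation at
most $d\delta^2/s^2$. Since $e^{-y}-1+y\le y^2/2$, the relative entropy satisfies
\begin{equation}\label{kl}
\mathcal H(Q_j|Q_j')\le\frac d2(e^{-y}-1+y)+\frac{d\delta^2}{2s^2v'}\le\frac{d\delta^2}{s_j^2}.
\end{equation}

\emph{Step 2: frozen coefficients.} As $\mathbb F$ is the Brownian filtration,
\[
\Phi_j:=X(t_j)+\gamma(t_j)\big(B(t_0)+\sqrt s\,z-B(t_j)\big)
\]
can be viewed as a Borel function of $(z,B(\cdot\wedge t_j))$. For $r\ge t_j$ put
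\[
R_j(r)=X(r)-X(t_j)-\gamma(t_j)(B(r)-B(t_j)).
\]
The Burkholder-Davis-Gundy inequality gives $\|R_j(r)\|_4\le K(r-t_j)$. Moreover,
\begin{equation}\label{phi}
\Phi_j(\xi_j)=X(t)-R_j(t),\qquad
\Phi_j(\xi_j')=X(t+\delta)-R_j(t+\delta)-\eta\gamma(t_j)Z'.
\end{equation}
For $j\ge1$, the difference $D_j=\Phi_j-\Phi_{j-1}$ is also a function of
$(z,B(\cdot\wedge t_j))$. We have $\eta\le\sqrt\delta\le\sqrt{s_j}$ and
$\|(\gamma(t_j)-\gamma(t_{j-1}))Z'\|_4\le K\sqrt{s_j}$. Hence (\ref{phi}) yields
$\int|D_j|^4d(Q_j+Q_j')\le Ks_j^4$.

Let $q,q'$ be densities of $Q_j,Q_j'$ with respect to a common measure. Write
$|q-q'|=(\sqrt q+\sqrt{q'})|\sqrt q-\sqrt{q'}|$ and recall that
$\int(\sqrt q-\sqrt{q'})^2\le\mathcal H(Q_j|Q_j')$. By the Cauchy-Schwarz
inequality and (\ref{kl}),
\begin{equation}\label{level}
\int|D_j|^2d|Q_j-Q_j'|\le\Big(2\int|D_j|^4d(Q_j+Q_j')\Big)^{1/2}\mathcal H(Q_j|Q_j')^{1/2}\le K\delta s_j.
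\end{equation}

\emph{Step 3: coupling.} Take copies of $(\xi_j)$ and $(\xi_j')$, held constant
after index $n$ and coupled as in Lemma \ref{agree}. Each term of these sequences
determines the preceding ones, and $\xi_0=\xi_0'$ almost surely. Therefore
\[
\Phi_n(\xi_n)-\Phi_n(\xi_n')=\sum_{j=1}^n\big(D_j(\xi_j)-D_j(\xi_j')\big)\mathbf 1_{\{\xi_j\ne\xi_j'\}}.
\]
By the observation after Lemma \ref{agree}, the second moment of the $j$-th term
is at most twice the left side of (\ref{level}). The sum thus has $L^2$ norm at
most $K\sum_j\sqrt{\delta s_j}\le K\sqrt{\delta s}$. Finally, by (\ref{phi}), the
laws of $\Phi_n(\xi_n)$ and $\Phi_n(\xi_n')$ are within $W_2$-distance
$K(\delta+\eta)$ of $P_{X(t)}$ and $P_{X(t+\delta)}$ respectively. Since
$\delta\le\sqrt{\delta s}$, the result follows.
\end{proof}

\subsection{Control along the noise}

\noindent\textbf{Assumptions (H.3)}

The coefficient $\sigma$ depends neither on $u$ nor on $\omega$, and
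\[
b(t,\omega,x,\mu,u)=b_0(t,x,\mu)+\sigma(t,x,\mu)\theta(t,\omega,x,\mu,u).
\]
Here $b_0$ is a non-random Borel function satisfying the bounds of (H.1), and
$\theta$ is progressively measurable with $|\theta|\le C$.

\medskip
This does not include (H.2): measurability in time is enough. It holds with
$\theta=0$ for uncontrolled equations with non-random coefficients. It holds with
$b_0=0$ if $\sigma$ is uncontrolled and non-random and $b,\sigma^{-1}$ are bounded.

\begin{proposition}\label{ent}
Let $f:[0,T]\times\R^d\to\R^d$ and $\sigma:[0,T]\times\R^d\to\R^{d\times d}$ be
Borel, $M$-Lipschitz in $x$, and bounded by $M$ at $x=0$. Let $\theta$ be a
progressively measurable process with $|\theta|\le M$, and let
\[
dX=f(t,X)dt+\sigma(t,X)(dB+\theta(t)dt),\qquad X(0)=x_0.
\]
Then, for $0<\delta\le\min\{1/2,T\}$,
\[
\int_0^{T-\delta}W_2^2(P_{X(t)},P_{X(t+\delta)})dt\le K\delta^2\log(1/\delta).
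\]
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{The three rates}

Put $r_1(\delta)=\delta^{1/2}$, $r_2(\delta)=\delta^{3/4}$ and
$r_3(\delta)=\delta\sqrt{\log(1/\delta)}$.

\begin{theorem}\label{up}
Let $i\in\{1,2,3\}$, and assume (H.1) and (H.$i$). Then, for $\delta\in(0,\delta_0]$,
\[
\mathcal E(\delta)+\sup_u|J^\delta(u)-J^0(u)|\le Kr_i(\delta).
\]
In particular $|V(\delta)-V(0)|\le Kr_i(\delta)$, and every optimal control of the
classical problem is $2Kr_i(\delta)$-optimal for the anticipating one.
\end{theorem}

\begin{proof}
By Lemma \ref{stab} it suffices to show that $\int_0^Tw^2dt\le Kr_i(\delta)^2$.
Estimate (\ref{mom}) gives $w^2\le K\delta$. This settles $i=1$, and shows that
$[0,\delta]$ and $[T-\delta,T]$ always contribute at most $K\delta^2$.

For $i=2$, (H.2) and (\ref{mom}) allow us to apply Proposition \ref{hold} to
$X^{0,u}$. With $s=\min\{t,\sqrt\delta\}$ we get
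$w(t)^2\le K(\delta^{3/2}+\delta^2/t)$ on $[\delta,T-\delta]$, and the integral of
this bound is at most $K\delta^{3/2}$.

For $i=3$, insert the deterministic flow $P_{X^{0,u}(t)}$ into $b_0$ and $\sigma$,
evaluate $\theta$ along the solution, and apply Proposition \ref{ent}.
\end{proof}

\section{Optimality of the rates}

In this section $T=1$ and $x_0=0$, and $c$ denotes positive constants independent
of $\delta$.

\subsection{Controlled diffusion coefficient}

Take $d=1$ and
\begin{equation}\label{vol}
dX(t)=u(t)dB(t),\qquad U=[1,2],\qquad g=0.
\end{equation}
Our controls come from the auxiliary diffusion, driven by a Brownian motion $W$,
\[
d\Theta(\tau)=-d\tau+\alpha(\Theta(\tau))dW(\tau),\quad\Theta(0)=0,\qquad
\alpha(y)=\Big(\frac{8-2\sin y}{4+\cos y}\Big)^{1/2}\in[1,2].
\]

\begin{lemma}\label{wave}
Let $\chi(\xi,\tau)=\E e^{\mathrm i\xi\Theta(\tau)}$. Then $\chi(1,\tau)\to1/8$ as
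$\tau\to\infty$. Moreover, there is $\kappa>0$ such that
$|\chi(\xi,\tau)|\le e^{-\kappa\xi^2\tau}$ for $0<\xi\le1/2$ and $\tau\ge1$.
\end{lemma}

\begin{proof}
The coefficients are smooth, periodic and elliptic. So the transition density
$p(y,y')$ at time $1$ is continuous, positive, and invariant under the shift of
both variables by $2\pi$. Hence $p(y,y')\ge\varepsilon>0$ whenever
$0\le y'-y\le4\pi$. By Doeblin's theorem, $\Theta$ modulo $2\pi$ converges in total
variation to its unique invariant law. That law has density
$q(y)=(4+\cos y)/(8\pi)$, because $\frac12(\alpha^2q)''+q'=0$. The first claim
follows, since $\int_0^{2\pi}e^{\mathrm iy}q(y)dy=1/8$.

The operator $A\varphi(y)=\int e^{\mathrm i\xi(y'-y)}\varphi(y')p(y,y')dy'$ acts on
bounded $2\pi$-periodic functions. Split off $\varepsilon\mathbf 1_{[y,y+4\pi]}$
from $p(y,\cdot)$ and, in this part, pair $y'$ with $y'+2\pi$. For the supremum
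norm we obtain
\[
\|A\|\le1-4\pi\varepsilon+2\pi\varepsilon|1+e^{2\pi\mathrm i\xi}|
=1-4\pi\varepsilon(1-\cos\pi\xi)\le e^{-2\kappa\xi^2}
\]
for some $\kappa>0$ and all $0<\xi\le1/2$. By the Markov property,
$|\chi(\xi,\tau)|\le\|A\|^{\lfloor\tau\rfloor}$, and $\lfloor\tau\rfloor\ge\tau/2$.
\end{proof}

For $\lambda\ge1$, take $W(\tau)=\lambda B(\tau/\lambda^2)$ and the control
$u_\lambda(t)=\alpha(\Theta(\lambda^2t))$. The state is
$X(t)=\lambda^{-1}\Theta(\lambda^2t)+\lambda t$. Denote its law by $\nu_t$, and set
\[
\hat\mu(\xi)=\int e^{\mathrm i\xi y}\mu(dy),\qquad
k_\lambda(x,\mu)=\frac1\lambda\int\sin(\lambda(x-y))\mu(dy).
\]
Since $\hat\nu_t(\lambda)=e^{\mathrm i\lambda^2t}\chi(1,\lambda^2t)$, for any fixed $t_*>0$ we have
\begin{equation}\label{phase}
\E k_\lambda(X(t),\nu_{t+\delta})
=\frac1\lambda\operatorname{Im}\big(\hat\nu_t(\lambda)\overline{\hat\nu_{t+\delta}(\lambda)}\big)
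=-\frac{\sin(\lambda^2\delta)+o(1)}{64\lambda}
\end{equation}
as $\lambda\to\infty$, uniformly in $\delta$ and in $t\in[t_*,1-\delta]$. On the
other hand, since the sine is odd,
\begin{equation}\label{odd}
\int k_\lambda(x,\mu)\mu(dx)=0\qquad\text{for every }\mu.
\end{equation}

\begin{theorem}\label{low1}
\begin{enumerate}
\item[(a)] For (\ref{vol}), there is a bounded Lipschitz running cost $l(x,\mu)$
such that $V(0)=0$ and $V(\delta)\le-c\,\delta^{1/2}$ for all small $\delta$.
\item[(b)] Let $\eta(\delta)>0$ tend to $0$ with $\delta$. There is a bounded
function $k\in C^1(\R)$, with $k'$ bounded and uniformly continuous, such that for
(\ref{vol}) with $l(x,\mu)=\int k(x-y)\mu(dy)$ we have $V(0)=0$ and
$V(\delta_n)\le-\eta(\delta_n)\delta_n^{1/2}$ along a sequence $\delta_n\to0$.
\item[(c)] For $d=2$, there are bounded non-random coefficients satisfying (H.1)
such that $\mathcal E(\delta)\ge c\,\delta^{1/2}$ for all small $\delta$.
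\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $t_*=10^{-5}$ and choose $j_0\ge0$ with $\exp(-\kappa4^{j_0}t_*)\le1/32$.
The cost will select the first dyadic frequency at which $\hat\mu$ is large. For
$j\ge j_0$ put
\[
\psi_j(\mu)=\big(|\hat\mu(2^j)|-\tfrac1{16}\big)^+\wedge
\min_{j_0\le m<j}\big(\tfrac1{16}-|\hat\mu(2^m)|\big)^+,
\qquad l(x,\mu)=\sum_{j\ge j_0}\psi_j(\mu)k_{2^j}(x,\mu),
\]
an empty minimum being $+\infty$. The function $\psi_j$ is $2^j$-Lipschitz with
values in $[0,1]$, and $k_{2^j}$ is $1$-Lipschitz and bounded by $2^{-j}$. Each
term of the sum is therefore $2$-Lipschitz. At a given $\mu$, at most one $\psi_j$
is nonzero. Hence $|l|\le1$ and $l$ is $4$-Lipschitz. By (\ref{odd}), $J^0(u)=0$
for every $u$.

Given a small $\delta$, choose $\lambda=2^j$ with $1/2<\lambda^2\delta\le2$ and use
$u_\lambda$. For $t\in[t_*,1]$, Lemma \ref{wave} gives $|\hat\nu_t(2^j)|\ge3/32$ and
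\[
|\hat\nu_t(2^m)|=|\chi(2^{m-j},4^jt)|\le e^{-\kappa4^mt}\le1/32,\qquad j_0\le m<j.
\]
Thus $\psi_j(\nu_t)\ge1/32$. As $\sin(1/2)/(64\sqrt2)>1/200$, (\ref{phase}) gives
\[
\E\,l(X(t),\nu_{t+\delta})\le-\sqrt\delta/6400,\qquad t\in[t_*,1-\delta].
\]
At all other times we use
$|\E\,l(X(t),\nu_{t+\delta})|\le4W_2(\nu_t,\nu_{t+\delta})\le8\sqrt\delta$. Since
$8t_*<(1-t_*)/6400$, we get $J^\delta(u_\lambda)\le-c\sqrt\delta$ for small $\delta$.

(b) Let $\lambda_0=1$. Choose $\lambda_n\ge4^n\lambda_{n-1}$ so large that
$\delta_n=\lambda_n^{-2}$ satisfies $\eta(\delta_n)\le4^{-n}$. Put
\[
k(x)=\sum_{m\ge1}2^{-m}\lambda_m^{-1}\sin(\lambda_mx),\qquad\text{so that}\qquad
l=\sum_{m\ge1}2^{-m}k_{\lambda_m}.
\]
This function has the stated regularity, and $J^0=0$ by (\ref{odd}). Consider
$J^{\delta_n}(u_{\lambda_n})$. By (\ref{phase}) and $|k_\lambda|\le1/\lambda$, the
term $m=n$ contributes at most $-2^{-n}/(100\lambda_n)$ for large $n$. It\^o's
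formula gives $|\hat\nu_{t+\delta}(\xi)-\hat\nu_t(\xi)|\le2\xi^2\delta$, so the terms
$m<n$ contribute at most $2\lambda_{n-1}\delta_n$. The terms $m>n$ contribute at
most $1/\lambda_{n+1}$. For large $n$, therefore,
\[
V(\delta_n)\le-\big(2^{-n}/100-3\cdot4^{-n}\big)\delta_n^{1/2}\le-4^{-n}\delta_n^{1/2}.
\]

(c) With $l$ from (a), take $dX_1=u\,dB_1$ and
$dX_2=l(X_1(t),P_{X_1(t+\delta)})dt$. Then
$\E[X_2^{\delta,u}(1)-X_2^{0,u}(1)]$ equals the cost $J^\delta(u)$ of (a).
\end{proof}

\begin{remark}\rm
In (b), the derivative $(\partial_\mu l)(x,\mu,y)=-k'(x-y)$ is bounded and
continuous, so the data satisfy all the regularity assumptions of
\cite[Section 4]{A}. In (a), the control $u\equiv1$ is optimal for $\delta=0$. Its
laws are symmetric, so $J^\delta(1)=0$ for every $\delta$. A classical optimal
control can thus miss the anticipating optimum by $c\sqrt\delta$.
\end{remark}

\subsection{Controlled drift}

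Let $\mathbb D=\{2^{-j}:j\ge3\}$. For $s\in\mathbb D$, put $\tau_m=4ms$ and
$y_s(t)=\min\{s,\dist(t,4s\mathbb Z)\}$. With $\sgn0=1$, define
\[
\zeta_s(t)=y_s(t)\,\sgn\cos\big(B_1(\tau_m)/\sqrt s\big),\qquad t\in[\tau_m,\tau_{m+1}].
\]
This process is adapted, $1$-Lipschitz and bounded by $s$. Let $\nu^s_t$ be the law
of $(B_1(t),\zeta_s(t))$. For $t\in[\tau_m+s,\tau_m+3s]$ it is carried by the two
lines $x_2=\pm s$. The set
\[
I_s=[0,1]\cap\bigcup_{m\ge0}\big[\tau_m+\tfrac32s,\ \tau_m+\tfrac52s\big]
\]
has Lebesgue measure $1/4$.

\begin{lemma}\label{lines}
If $s,s'\in\mathbb D$, $s^2\le\delta<4s^2$ and $t\in I_s$, then
$W_2(\nu^s_{t+\delta},\nu^{s'}_t)\ge s^{3/2}/20$.
\end{lemma}

\begin{proof}
Since $\delta<s/2$, both $t$ and $t+\delta$ lie in one interval
$[\tau_m+s,\tau_m+3s]\subset[0,1]$. If $s'<s$, then $y_{s'}(t)\le s/2$. If $s'>s$,
then $4s'\mathbb Z\subset4s\mathbb Z$ and $y_{s'}(t)\ge3s/2$. In both cases,
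comparing the values of $|x_2|$ shows that the distance is at least $s/2$.

Now let $s'=s$ and $\varphi(x)=\sgn(x_2)\cos(x_1/\sqrt s)$. For $r$ in the above
interval, conditioning on $\mathcal F_{\tau_m}$ gives
\[
\int\varphi\,d\nu^s_r=e^{-(r-\tau_m)/(2s)}\,\E\big|\cos(B_1(\tau_m)/\sqrt s)\big|.
\]
The last expectation is at least
$\E\cos^2(B_1(\tau_m)/\sqrt s)=\frac12(1+e^{-2\tau_m/s})\ge\frac12$. Hence
\[
\int\varphi\,d(\nu^s_t-\nu^s_{t+\delta})\ge\frac12e^{-3/2}\frac{\delta}{2s}\ge\frac s{18}.
\]
For $x,x'$ on the union of the two lines,
\[
|\varphi(x)-\varphi(x')|\le\frac{|x_1-x_1'|}{\sqrt s}+\frac{|x_2-x_2'|^2}{2s^2}.
\]
Write $W_2(\nu^s_t,\nu^s_{t+\delta})=qs^{3/2}$ and integrate this inequality
against an optimal coupling. We get $1/18\le q+q^2/2$, so $q\ge1/20$.
\end{proof}

\begin{theorem}\label{low2}
\begin{enumerate}
\item[(a)] For $d=2$, there are non-random data satisfying (H.1), with $\sigma$
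constant, such that $\mathcal E(\delta)\ge c\,\delta^{3/4}$ and
$\sup_u|J^\delta(u)-J^0(u)|\ge c\,\delta^{3/4}$ for all small $\delta$.
\item[(b)] For $d=4$, there are data satisfying (H.1) and (H.2), with $\sigma$
random, such that $V(0)=0$ and $V(\delta)\le-c\,\delta^{3/4}$ for all small $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For small $\delta$, let $s\in\mathbb D$ satisfy $s^2\le\delta<4s^2$, so that
$s^{3/2}\ge c\,\delta^{3/4}$.

(a) The function $F(t,\mu)=\inf_{s'\in\mathbb D}W_2(\mu,\nu_t^{s'})$ is non-random,
nonnegative, $1$-Lipschitz in $\mu$ and $\frac12$-H\"older in $t$, and
$F(t,P_0)\le2$. Take $U=[-1,1]$, $l=0$, $g=x_2$ and
\[
dX_1=dB_1,\qquad dX_2=\big(u(t)+F(t,P_{X(t+\delta)})\big)dt.
\]
Use the control $u=d\zeta_s/dt$. As $F(t,\nu^s_t)=0$, uniqueness gives
$X^{0,u}=(B_1,\zeta_s)$. So $X^{\delta,u}-X^{0,u}=(0,h)$, where
$h(t)=\int_0^tF(r,P_{X^{\delta,u}(r+\delta)})dr$ is deterministic and
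nondecreasing. By Lemma \ref{lines}, the integrand is at least $s^{3/2}/20-h(1)$ on
$I_s$. Thus $h(1)\ge\frac14(s^{3/2}/20-h(1))$, that is, $h(1)\ge s^{3/2}/100$.
This proves both bounds.

(b) We let the controller choose the scale. Extend $\zeta_a$ to all $a\in\R$ by
linear interpolation between consecutive points of $\mathbb D$, with $\zeta_a=0$
for $a\le0$ and $\zeta_a=\zeta_{1/8}$ for $a\ge1/8$. Then $\zeta_a(t)$ is adapted,
$1$-Lipschitz in $t$ and $3$-Lipschitz in $a$. Let $\nu_t^a$ be the law of
$(B_1(t),\zeta_a(t))$.

For $\mu\in\mathcal P_2(\R^4)$, let $S(\mu)=\int x_3\,\mu(dx)$, and let $\mu^{12}$
be the marginal of the first two coordinates. Take $U=[-4,4]^2$ and
\[
dX_1=dB_1,\quad dX_2=u_1dt,\quad dX_3=u_2dt,\quad
dX_4=\big(X_2(t)-\zeta_{S(P_{X(t+\delta)})}(t)\big)dB_1,
\]
\[
l(t,\mu)=-W_2\big(\mu^{12},\nu_t^{S(\mu)}\big),\qquad
g(\mu)=\Big(\int x_4^2\,\mu(dx)\Big)^{1/2}.
\]
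These data satisfy (H.1) and (H.2). For $\delta=0$ and any control, put
$\mu_t=P_{X(t)}$. It\^o's isometry gives
\[
g(\mu_1)^2=\int_0^1\E\big|X_2(t)-\zeta_{S(\mu_t)}(t)\big|^2dt\ge\int_0^1l(t,\mu_t)^2dt.
\]
By the Cauchy-Schwarz inequality, $J^0(u)\ge0$. Equality holds for $u=0$, so $V(0)=0$.

For $\delta>0$, choose the control for which $X_3(t)=t\wedge s$ and
$X_2(t)=\zeta_{(t+\delta)\wedge s}(t)$. It is admissible, since these processes
start at zero and are adapted and $4$-Lipschitz. Then $X_4=0$, and the terminal
cost vanishes. The running cost is never positive, and on $I_s$ it equals
$-W_2(\nu^s_{t+\delta},\nu^s_t)$. By Lemma \ref{lines}, $V(\delta)\le-s^{3/2}/80$.
\end{proof}

\subsection{The logarithmic factor}

\begin{proposition}\label{low3}
For $d=2$, there are uncontrolled non-random data satisfying (H.1) and (H.3) such
that $\mathcal E(\delta)\ge V(\delta)-V(0)\ge\frac12\delta\sqrt{\log(1/\delta)}$
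for all small $\delta$.
\end{proposition}

\begin{proof}
Take $dX_1=dB_1$, $dX_2=(\|X_1(t+\delta)\|_2-\sqrt t)\,dB_1$, $l=0$ and
$g(\mu)=(\int x_2^2\,\mu(dx))^{1/2}$. For $\delta=0$ we have $X_2=0$, so $V(0)=0$.
For $\delta>0$,
\[
\mathcal E(\delta)^2\ge V(\delta)^2\ge\int_0^{1-\delta}\big(\sqrt{t+\delta}-\sqrt t\big)^2dt
\ge\int_0^{1-\delta}\frac{\delta^2\,dt}{4(t+\delta)}=\frac{\delta^2}4\log\frac1\delta.
\]
\end{proof}

\section{Appendix}

We prove Proposition \ref{ent}. The laws of $X$ need not have densities. We
therefore blur the initial point at scale $\delta$, which costs $O(\delta)$ in
distance and leaves an entropy of order $\log(1/\delta)$ to be dissipated.

\smallskip\emph{Step 1: regularization.} Multiply $f$ and $\sigma$ by a smooth
cutoff $\chi(x/R)$, and mollify in $(t,x)$. By linear growth, the new coefficients
satisfy the same assumptions with $M$ replaced by some $K$ independent of the
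approximation. For almost every $t$ they converge to $f(t,\cdot)$ and
$\sigma(t,\cdot)$ pointwise. The solutions, with the same process $\theta$, then
converge in $S^2$. So we may assume that $f$ and $\sigma$ are smooth and vanish
outside a ball, as long as our constants depend only on $M,T,d,x_0$.

By Girsanov's theorem, $B+\int\theta\,dt$ is a Brownian motion under an equivalent
probability. The density and its inverse have moments of all orders. Hence the
equation generates a flow $\Psi_t$ of smooth diffeomorphisms, equal to the identity
outside the ball, and the derivatives of $\Psi_t^{-1}$ have bounded moments of all
orders \cite[Chapter 4]{K}.

On an extension of the probability space, let $G$ be a standard Gaussian vector
independent of $\mathcal F_T$. Put $\hat X(t)=\Psi_t(x_0+\delta G)$. The usual
Lipschitz estimates give
\begin{equation}\label{blur}
\|\hat X(t)-X(t)\|_2\le K\delta,\qquad\|\hat X(t)\|_3\le K.
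\end{equation}
Let $\rho_0\le\delta^{-d}$ be the density of $x_0+\delta G$, and set
\[
p_t=(\rho_0\circ\Psi_t^{-1})\det D\Psi_t^{-1},\qquad
\rho_t(x)=\E\,p_t(x),\qquad
\bar\theta_t(x)=\E[\theta(t)p_t(x)]/\rho_t(x).
\]
Then $\rho_t$ is the density of $\hat X(t)$. It is positive, jointly continuous,
and equal to $\rho_0$ outside the ball. Both $\rho$ and $\bar\theta$ are smooth in
$x$, with derivatives bounded on compact subsets of $[0,T]\times\R^d$, and
$|\bar\theta|\le M$. Put $a=\sigma\sigma^\top$ and
$\mathcal L=\frac12\sum a_{ij}\partial_{ij}+f\cdot\nabla$. By It\^o's formula, $\rho$
is absolutely continuous in $t$ and
\begin{equation}\label{fp}
\partial_t\rho=\mathcal L^*\rho-\dv(\sigma\bar\theta\rho).
\end{equation}

\emph{Step 2: weighted entropy.} Let $h=\rho\log\rho$,
$z=\sigma^\top\nabla\log\rho$ and $\phi(x)=1+|x|^2$. The chain rule turns
(\ref{fp}) into
\begin{equation}\label{chain}
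\partial_th=\mathcal L^*h-\tfrac12\rho|z|^2+\rho\,\mathcal L^*1
-\dv\big(\sigma\bar\theta(h+\rho)\big)+\rho\,\bar\theta\cdot z.
\end{equation}
If $\sigma_k$ denotes the $k$-th column of $\sigma$, then
\[
\mathcal L^*1=\sum_k\Big(\sigma_k\cdot\nabla\dv\sigma_k+\tfrac12(\dv\sigma_k)^2
+\tfrac12\operatorname{tr}\big((D\sigma_k)^2\big)\Big)-\dv f.
\]
Only the first term contains second derivatives, and an integration by parts
removes them:
\[
\int\phi\rho\,\sigma_k\cdot\nabla\dv\sigma_k\,dx
=-\int\rho\,\big(\sigma_k\cdot\nabla\phi+\phi z_k+\phi\dv\sigma_k\big)\dv\sigma_k\,dx.
\]
Linear growth gives $|\mathcal L\phi|+|\sigma^\top\nabla\phi|\le K\phi$. In
particular $\int\phi\rho\,\mathcal L^*1\,dx\le K\int\phi\rho(1+|z|)dx$. Now integrate
(\ref{chain}) against $\phi$. There are no boundary terms, since the coefficients
have compact support. Absorbing the terms linear in $|z|$ by Young's inequality,
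we find
\[
\frac d{dt}\int\phi h\,dx+\frac14\int\phi\rho|z|^2dx\le K\int\phi(|h|+\rho)dx.
\]
By separating the cases $\rho\ge e^{-|x|}$ and $\rho<e^{-|x|}$, we see that
$h^-\le|x|\rho+e^{-|x|/2}$. By (\ref{blur}) there is thus a constant $K_0$,
depending only on $M,T,d,x_0$, such that
\[
N(t):=K_0+\int\phi h\,dx\ge\int\phi(|h|+\rho)dx.
\]
Hence $N\ge0$ and $N'+\frac14\int\phi\rho|z|^2dx\le KN$. Also
$N(0)\le K\log(1/\delta)$, because $\rho_0\le\delta^{-d}$ and $\delta\le1/2$.
Gronwall's lemma yields
\begin{equation}\label{fisher}
\int_0^T\!\!\int\phi\rho|z|^2dx\,dt\le K\log(1/\delta).
\end{equation}

\emph{Step 3: transport.} Equation (\ref{fp}) reads
$\partial_t\rho+\dv(v\rho)=0$, where
\[
v=f+\sigma\bar\theta-\tfrac12\Big(\sum_j\partial_ja_{ij}\Big)_{i\le d}-\tfrac12\sigma z,
\qquad|v|^2\le K\phi\,(1+|z|^2).
\]
The field $v$ is bounded and Lipschitz in $x$, uniformly in $t$. So $\rho_t$ is the
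image of $\rho_0$ under the flow of $v$. Using this flow as a coupling, we get
\[
W_2^2(\rho_t,\rho_{t+\delta})\le\delta\int_t^{t+\delta}\!\!\int|v(r,x)|^2\rho_r(x)dx\,dr.
\]
Integration in $t$, together with (\ref{fisher}) and the moment bound in
(\ref{blur}), gives
\[
\int_0^{T-\delta}W_2^2(\rho_t,\rho_{t+\delta})dt\le K\delta^2\log(1/\delta).
\]
Finally, $W_2(\rho_t,P_{X(t)})\le K\delta$ by (\ref{blur}), and the proposition
follows.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{A} N. Agram, Stochastic optimal control of McKean-Vlasov equations with
anticipating law, arXiv:1604.03582.

\bibitem{A2} N. Agram, Mean-field delayed BSDEs with jumps, arXiv:1801.03364.

\bibitem{AJK} A. Alfonsi, B. Jourdain and A. Kohatsu-Higa, Optimal transport bounds
between the time-marginals of a multidimensional diffusion and its Euler scheme,
arXiv:1405.7007.

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric
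Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{CD} R. Carmona and F. Delarue, Forward-backward stochastic differential
equations and controlled McKean-Vlasov dynamics, \emph{Ann. Probab.} 43 (2015).

\bibitem{DSS} S. Dereich, M. Scheutzow and R. Schottstedt, Constructive
quantization: approximation by empirical measures, \emph{Ann. Inst. Henri
Poincar\'e Probab. Stat.} 49 (2013).

\bibitem{FLT} S. Fang, D. Luo and A. Thalmaier, Stochastic differential equations
with coefficients in Sobolev spaces, \emph{J. Funct. Anal.} 259 (2010).

\bibitem{FJ} J. Fontbona and B. Jourdain, A trajectorial interpretation of the
dissipations of entropy and Fisher information for stochastic differential
equations, arXiv:1107.3300.

\bibitem{FP} N. Fournier and J. Printems, Absolute continuity for some
one-dimensional processes, \emph{Bernoulli} 16 (2010).

\bibitem{KT} V. N. Kolokoltsov and M. S. Troeva, Abstract McKean-Vlasov and HJB
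equations, their fractional versions and related forward-backward systems on
Riemannian manifolds, arXiv:2103.05359.

\bibitem{K} H. Kunita, \emph{Stochastic Flows and Stochastic Differential
Equations}, Cambridge University Press, 1990.

\bibitem{LL} C. Le Bris and P.-L. Lions, Existence and uniqueness of solutions to
Fokker-Planck type equations with irregular coefficients, \emph{Comm. Partial
Differential Equations} 33 (2008).

\bibitem{V} F. V\"ollering, On maximal agreement couplings, arXiv:1608.01511.

\end{thebibliography}

\end{document}
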